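# The non-local gradient method and the infinity Laplacian on arbitrary graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinity Laplacian method of Gan, Liu, Li and Shi interpolates labels by minimizing the largest non-local gradient on a graph. Its Γ-limit does not single out the infinity harmonic function. We prove that this function is selected when the method is regularized by the $\ell^q$ norm of the non-local gradient, with $q$ in an explicit window. The result covers every sequence of connected weighted graphs whose Davies metrics converge to a compact metric space. Let $N$ be the number of vertices and $\varepsilon$ the largest Davies length of an edge. If $\log N\ll q\ll1/\varepsilon$, the regularization weight is at least $e^{-o(1/\varepsilon)}$, and the labels converge and have bounded energy, then the minimizers converge uniformly to the absolutely minimizing Lipschitz extension. The error estimate does not involve a dimension. In this class of graphs neither end of the window can be relaxed, and lexicographic minimizers can have a wrong limit. We apply the result to point clouds on compact manifolds, where the limit depends on the data density. We also apply it to the giant component of a homogeneous Poisson graph in a cube, at any fixed supercritical mean degree.

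## 1 Introduction

Let $V$ be a set of $N$ data points with similarity weights $w_{xy}\ge0$, and let labels $g$ be given on a subset $S$. Interpolation, or semi-supervised learning, asks for a labeling function on all of $V$. With few labels, minimizers of the Dirichlet energy develop spikes, and one is led to penalize a high power of the gradient [24]. In the continuum the endpoint of this idea is the absolutely minimizing Lipschitz extension (AMLE), which solves $\Delta_\infty u=0$ [4].

Gan, Liu, Li and Shi [15] proposed to reach this endpoint through the non-local gradient. For $1<p\le q<\infty$, put
$$
G_x(u)=\Big(\sum_y w_{xy}|u(x)-u(y)|^p\Big)^{1/p},\qquad
E(u)=\max_xG_x(u),\qquad
E_q(u)=\Big(\sum_xG_x(u)^q\Big)^{1/q}.
$$
Their infinity Laplacian (IL) method minimizes $E^p$ plus a multiple of the Dirichlet energy. On sufficiently dense random geometric graphs, $E$ Γ-converges to a multiple of $\|\nabla u\|_\infty$. Every extension with the least Lipschitz constant minimizes this limit, so the choice among them is left to the regularizer. The study of other regularizers is proposed in [15]. We consider
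$$
\min\big\{(1-\alpha)E(u)^p+\alpha E_q(u)^p:\ u=g\text{ on }S\big\},\qquad 0<\alpha\le1. \tag{1}
$$
For $p=q=2$ this is the model implemented in [15]. For $p=2$ and $\alpha=1$ it is the isotropic graph $q$-Laplacian of Zhou and Schölkopf [26], up to degree normalization. We ask when (1) computes the AMLE.

The corresponding question is well understood for Lipschitz learning [18], which is based on the functional
$$\max_{x,y}w_{xy}|u(x)-u(y)|.$$
Roith and Bungert [23] proved Γ-convergence, and Calder [8] proved convergence to the AMLE. Bungert, Calder and Roith [6, 7] obtained rates down to the connectivity threshold. These proofs of convergence to the AMLE use a comparison principle on the graph.

For (1) the usual source of such a principle is missing. Suppose that $x$ has two neighbors with unit weights, that $u(x)=v(x)$, and that $u$ and $v$ have increments $(1,0)$ and $(0,1)$. Then $G_x(\max(u,v))=2^{1/p}$. Thus a bound on $G_x$ does not survive a maximum, and $G_x^q$ is not submodular when $q>p$. The same obstruction prevents most graphs from having a largest intrinsic metric [14, 19]. It does not occur for local supremal functionals, whose absolute minimizers are studied under limits in [3, 10]. For finite elements, Pryer [22] obtains the AMLE by refining the mesh first and raising the exponent afterwards.

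Our starting point is that a bound on $G_x$ does survive a *soft* maximum, with no loss. This leads to a theory in which the graph enters only through the metric
$$
d(x,y)=\max\{u(x)-u(y):E(u)\le1\}, \tag{2}
$$
which for $p=2$ goes back to Davies [11]. Write $\varepsilon$ for the largest $d$-length of an edge. We prove the following.

- If the metrics $d$ converge to a compact space and $\varepsilon\to0$, then the space is geodesic and $E$ Γ-converges to its Lipschitz constant. If also $\log N\ll q\ll1/\varepsilon$ and $\varepsilon\log(1/\alpha)\to0$, then solutions of (1) with convergent labels of bounded energy converge to the AMLE (Theorems 2 and 3).
- For point clouds on compact $C^2$ domains and manifolds with a positive Lipschitz density $\rho$, we obtain a rate of convergence to the AMLE for the length element $\rho^{-1/p}|dx|$ (Theorem 4).
- For a homogeneous Poisson cloud in a cube with unit weights, convergence holds on the giant component at every fixed supercritical mean degree (Theorem 5). Here $G_x$ is not a consistent approximation of the gradient.
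- For general graphs, neither condition on $q$ can be dropped (Theorem 6).

Section 2 collects the tools. Section 3 treats general graphs, and Sections 4 and 5 give the two applications. Section 6 contains the counterexamples, and Section 7 concludes.

## 2 Preliminaries

We need a few properties of the metric (2), and a standard perturbation of the AMLE.

### 2.1 The Davies Metric

Throughout, $2\le N<\infty$ and $S\ne\emptyset$. The weights need not be symmetric. We call $xy$ an edge, and write $x\sim y$, if $w_{xy}+w_{yx}>0$. The graph is assumed connected, so (2) defines a metric. Note that $1/d(x,y)$ is the least value of $E$ when $x$ and $y$ carry the labels $1$ and $0$.

Let $J(r)$ be the least number of closed $d$-balls of radius $r$ that cover $V$. Define
$$
\varepsilon=\max_{x\sim y}d(x,y),\qquad
\ell=\min_{r\ge0}\Big(2r+\frac{\varepsilon\log J(r)}{p-1}\Big)\le\frac{\varepsilon\log N}{p-1}.
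$$
Each $G_x$ is a seminorm, and
$$
|u(x)-u(y)|\le E(u)\,d(x,y),\qquad
G_x(\phi\circ u)\le\operatorname{Lip}(\phi)\,G_x(u),\qquad
E\le E_q\le N^{1/q}E. \tag{3}
$$
The functional $E_q^p$ is coercive and strictly convex on the extensions of $g$. Hence (1) has a unique solution $u$. By truncation it takes values in $[\min g,\max g]$. By (3),
$$
E(u)^p\le(1-\alpha+\alpha N^{p/q})\,E(v)^p\quad\text{for every extension }v\text{ of }g. \tag{4}
$$

### 2.2 Absolutely Minimizing Lipschitz Extensions

Let $(X,d_X)$ be a compact geodesic space, and let $\mathcal O\subset X$ be closed and nonempty. A Lipschitz function $U$ on $X$ is an AMLE from $\mathcal O$ if $\operatorname{Lip}(U;\overline A)=\operatorname{Lip}(U;\partial A)$ for every open $A\subset X\setminus\mathcal O$. Every Lipschitz function on $\mathcal O$ has exactly one AMLE, with the same Lipschitz constant [21, Theorem 1.4].

An AMLE satisfies comparison with distance functions [9, 21]. That is, if $A\subset X\setminus\mathcal O$ is open, $a\notin A$, $L\ge0$, and $U\ge\beta-Ld_X(a,\cdot)$ on $\partial A$, then the same inequality holds in $A$.

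Fix $t\in(0,1]$ and let $B(a,t)$ be the closed ball. Put
$$
I=\{a:d_X(a,\mathcal O)>4t\},\qquad
\Delta^+f(a)=\sup_{B(a,t)}f-f(a),\qquad
\Delta^-f(a)=f(a)-\inf_{B(a,t)}f .
$$
The next lemma combines an observation of Armstrong and Smart [1] with the treatment of small slopes in [21, 2]. We include the proof because we need it on a general space.

**Lemma 1.** *Let $U$ be an AMLE from $\mathcal O$ with $\operatorname{Lip}U\le1$. There is a function $W$ on $X$ such that*
$$|W-U|\le(2\operatorname{diam}X+3)t\ \text{ on }X,\qquad \Delta^-W\ge\max(t^2,\Delta^+W)\ \text{ on }I.$$

*Proof.* The function $W_0(a)=\min_{B(a,t)}U$ is continuous and within $t$ of $U$. For $a\in I$, comparison on $\{0<d_X(a,\cdot)<2t\}$ gives
$$2W_0(a)\ge U(a)+\min_{B(a,2t)}U\ge\sup_{B(a,t)}W_0+\inf_{B(a,t)}W_0.$$
Thus $\Delta^+W_0\le\Delta^-W_0$ on $I$. Let $Z=\{a\in I:\Delta^-W_0(a)<t^2\}$. Then
$$
|W_0(a)-W_0(a')|<t^2\quad\text{for }a\in Z,\ a'\in B(a,t). \tag{5}
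$$

Define $W(a)$ as the infimum of $W_0(a_j)+jt^2$ over chains $a=a_0,\dots,a_j$ with steps of length at most $t$, with $a_0,\dots,a_{j-1}\in Z$ and $a_j\notin Z$. Off $Z$ we have $W=W_0$. By (5), $W\ge W_0$ everywhere. A chain along a geodesic toward $\mathcal O$ gives $W\le W_0+2(\operatorname{diam}X+1)t$.

Let $a\in Z$. The definition gives $W(a)=t^2+\inf_{B(a,t)}W$. Moreover $W(a')\le W(a)+t^2$ on $B(a,t)$, by the same identity if $a'\in Z$ and by (5) otherwise. This proves the claim on $Z$.

Let $a\in I\setminus Z$. The identity on $Z$ shows that
$$\Delta^+W(a)\le\max(t^2,\Delta^+W_0(a))\le\Delta^-W_0(a).$$
By (5), a minimum point of $W_0$ on $B(a,t)$ lies outside $Z$. Hence $\Delta^-W(a)\ge\Delta^-W_0(a)\ge t^2$. ∎

## 3 Theoretical Analysis for Graphs

We first list the assumptions for the error estimate. Let $X$ be a compact geodesic space, and let $U$ be an AMLE from $\mathcal O$ with $\operatorname{Lip}U\le M$. Let $\iota:V\to X$ and $t\in(0,1]$ satisfy:

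- **(A1)** Every point of $X$ is within $t^4$ of $\iota(V)$, and for all $x,y\in V$,
$$|d(x,y)-d_X(\iota x,\iota y)|\le t^3d_X(\iota x,\iota y)+t^4.$$
- **(A2)** The Hausdorff distance between $\iota(S)$ and $\mathcal O$ is at most $t$, and $|g-U\circ\iota|\le Mt$ on $S$. Some extension $v$ of $g$ has $E(v)\le M$.
- **(A3)** $\log N\le t^3q$ and $\varepsilon\,(q+\log(1/\alpha))\le t^6$.

We say that graphs $V_n$ *converge* to a compact metric space $X$ if $\varepsilon_n\to0$ and there are maps $\iota_n:V_n\to X$ with
$$
\sup_{a\in X}d_X(a,\iota_nV_n)\to0,\qquad \max_{x,y}|d_n(x,y)-d_X(\iota_nx,\iota_ny)|\to0.
$$
For $u\in C(X)$, we write $u_n\to u$ if $\max|u_n-u\circ\iota_n|\to0$.

**Theorem 1 (Approximation of Lipschitz functions).** *If $f:V\to\mathbb R$ is $L$-Lipschitz for $d$, there is $\hat f$ with $E(\hat f)\le L$ and $|\hat f-f|\le L\ell$.*

**Theorem 2 (Error estimate).** *Under (A1)–(A3), the solution $u$ of (1) satisfies*
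$$\max_V|u-U\circ\iota|\le CMt.$$
*The constant depends only on $p$ and on an upper bound for $\operatorname{diam}X$.*

**Theorem 3 (Γ-convergence and convergence of minimizers).** *Let $V_n$ converge to $X$.*

1. *The space $X$ is geodesic.*
2. *The functionals $E$ Γ-converge to $\operatorname{Lip}$. That is, $u_n\to u$ implies $\liminf E(u_n)\ge\operatorname{Lip}u$, and each $u\in C(X)$ is the limit of a sequence with $\limsup E(u_n)\le\operatorname{Lip}u$. Bounded sequences with bounded $E$ have convergent subsequences.*
3. *Let $U$ be an AMLE from $\mathcal O$. Suppose that $\iota_nS_n\to\mathcal O$ in Hausdorff distance, that $\max_{S_n}|g_n-U\circ\iota_n|\to0$, and that the $g_n$ have extensions with bounded $E$. If*
$$
\frac{\log N_n}{q_n}\to0,\qquad \varepsilon_nq_n\to0,\qquad \varepsilon_n\log\frac1{\alpha_n}\to0, \tag{6}
$$
*then the solutions of (1) converge to $U$. The assumption on extensions is automatic if $|S_n|=|\mathcal O|<\infty$.*

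Theorem 2 also applies to a single graph for which no limit space is given.

**Corollary 1.** *There is $t_0=t_0(p)>0$ with the following property. Suppose that $(V,d)$ has diameter $1$ and that $t=(2\varepsilon\log N)^{1/9}\le t_0$. Build a metric graph $X$ by joining each pair with $d(x,y)\le t^4$ by a segment of length $d(x,y)$. Let $U$ be the AMLE of $g$ on $X$, and let $M$ be the least value of $E$ among extensions of $g$. For $q=t^{-3}\log N$ and $e^{-q}\le\alpha\le1$, the solution of (1) satisfies*
$$\max_V|u-U|\le C(p)\,M\,(\varepsilon\log N)^{1/9}.$$

*Remark 1.* The first two conditions in (6) allow $\alpha_n=e^{-q_n}$. By (4), the solution then minimizes the unregularized IL objective up to a relative error smaller than any power of $1/N_n$.

**Proof outline.** In Section 3.1 we prove the inequality for soft maxima and deduce Theorem 1. In Section 3.2 we use a soft minimum as a competitor in (1) and obtain an approximate comparison principle. In Section 3.3 we turn comparison into an error estimate, following the strategy of [1, 5, 6].

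### 3.1 Soft Maxima

The argument below is a relative of the classical convexity of Fisher information.

**Lemma 2.** *Let $K>0$. Suppose that $K|u_i(x)-u_i(y)|\le p-1$ for all edges $xy$ and for $i=1,\dots,j$. Put*
$$v=K^{-1}\log\sum_ie^{Ku_i},\qquad\pi_i=e^{K(u_i-v)}.$$
*Then $\sum_i\pi_i=1$, and for all $q\ge p$ and $x\in V$,*
$$G_x(v)^q\le\sum_i\pi_i(x)\,G_x(u_i)^q.$$
*The same holds for the soft minimum $v=-K^{-1}\log\sum_ie^{-Ku_i}$, with weights $e^{K(v-u_i)}$.*

*Proof.* The function $r\mapsto|\log r|^p$ is $C^1$. For $r\ne1$ its second derivative is
$$p\,r^{-2}|\log r|^{p-2}(p-1-\log r),$$
so it is convex on $(0,e^{p-1}]$. For $x\sim y$ we have
$$e^{K(v(y)-v(x))}=\sum_i\pi_i(x)\,e^{K(u_i(y)-u_i(x))}.$$
Jensen's inequality gives
$$|v(y)-v(x)|^p\le\sum_i\pi_i(x)|u_i(y)-u_i(x)|^p.$$
Multiplying by $w_{xy}$ and summing over $y$ proves the case $q=p$. Convexity of $r^{q/p}$ gives the general case. For the soft minimum, change signs. ∎

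*Proof of Theorem 1.* We adapt the lattice argument from the Stone–Weierstrass theorem. Assume $L>0$. Take the optimal $r$ in the definition of $\ell$, and let $Y$ be the set of centers of a cover by $J=J(r)$ balls.

By (2), for $a,b\in Y$ there is $u_{ab}$ with $E(u_{ab})\le L$ that agrees with $f$ at $a$ and $b$. On $Y$ we have
$$f=\max_{a\in Y}\min_{b\in Y}u_{ab}.$$
Define $\hat f$ by replacing both operations with their soft versions, with $K=(p-1)/(L\varepsilon)$. Two applications of Lemma 2 give $E(\hat f)\le L$.

The soft minimum lowers the minimum by at most $K^{-1}\log J$, and the soft maximum raises the maximum by at most the same amount. So $|\hat f-f|\le K^{-1}\log J$ on $Y$. Both functions are $L$-Lipschitz, so the error on $V$ is larger by at most $2Lr$. ∎

**Lemma 3.**

1. *For $x\in V$ and $h>0$ there is $v_x\ge0$ with $E(v_x)\le1$ and $v_x(x)\ge h-2\ell$, which vanishes where $d(x,\cdot)\ge h$.*
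2. *For $x,y\in V$ there is $z\in V$ with $\max(d(x,z),d(y,z))\le\frac12d(x,y)+2\ell+2\varepsilon$.*

*Proof.* For the first part, apply Theorem 1 to $h-\ell-d(x,\cdot)$ and take the positive part.

For the second, let $h=\frac12d(x,y)+2\ell+\varepsilon$. We have $G_z(v_x)=0$ unless $d(x,z)<h+\varepsilon$, and likewise for $y$. If no vertex is within $h+\varepsilon$ of both $x$ and $y$, then $E(v_x-v_y)\le1$ and $v_x(y)=v_y(x)=0$. Then (2) gives $d(x,y)\ge2h-4\ell=d(x,y)+2\varepsilon$, which is absurd. ∎

### 3.2 Approximate Comparison

**Lemma 4.** *Let $u$ solve (1). Let $0<L\le E(u)$, let $E(f)\le L$, and let $A\subset V\setminus S$. Suppose that $u\le f$ at both ends of every edge joining $A$ to its complement. Put*
$$m=\frac{\varepsilon E(u)}{p-1}\Big(q\log\frac{E(u)}L+\log\frac{18q}\alpha\Big).$$
*Then there is $v:V\to\mathbb R$ such that*
$$E(v)\le(2N)^{1/q}L,\qquad u-2m\le v\le\max(u,f)\ \text{ on }A.$$

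*Proof.* By homogeneity we may take $E(u)=1$. Set
$$
K=\frac{p-1}\varepsilon,\qquad \xi=2e^{-Km}=\frac{\alpha L^q}{9q},\qquad
\Phi(r)=\frac1K\log\big(1+e^{K(r-m)}\big),\qquad\psi=\Phi(u-f).
$$
The functions $u-\psi$ and $f+m+\psi$ are the soft minimum and the soft maximum of $u$ and $f+m$. The weights given to $u$ by these two operations add up to one, and so do the weights given to $f+m$. Lemma 2 therefore yields
$$
G_x(u-\psi)^q+G_x(f+\psi)^q\le G_x(u)^q+G_x(f)^q. \tag{7}
$$
It also shows that each term on the left is at most $1$.

To preserve the labels, replace $\psi$ by $\psi_0=(\psi-\Phi(0))_+\mathbf 1_A$. The function $(\psi-\Phi(0))_+$ vanishes where $u\le f$. Hence $G_x(\psi_0)=0$ for $x\notin A$. For $x\in A$ we have
$$\psi-\psi_0=\Phi(\min(u-f,0))$$
at $x$ and at all its neighbors. Since $\Phi'\le e^{-Km}$ on $(-\infty,0]$ and $E(u-f)\le2$, (3) gives $G_x(\psi-\psi_0)\le\xi$ on $A$.

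For $0\le r\le1$ we have $(r+\xi)^q\le r^q+3q\xi$. We use this with (7) on $A$. Off $A$ the gradients of $u$ and $f$ are unchanged by $\psi_0$. Summing over $V$ gives
$$
E_q(u-\psi_0)^q+E_q(f+\psi_0)^q\le E_q(u)^q+NL^q+6Nq\xi. \tag{8}
$$

The function $u-\psi_0$ is admissible in (1), and $E(u-\psi_0)^p\le(1+\xi)^p\le1+3p\xi$. Minimality of $u$ gives
$$E_q(u-\psi_0)^p\ge E_q(u)^p-3p\xi/\alpha.$$
By convexity of $r^{q/p}$ and the bound $E_q(u)^{q-p}\le N$,
$$E_q(u-\psi_0)^q\ge E_q(u)^q-3Nq\xi/\alpha.$$
Inserting this into (8), we find that $v=f+\psi_0$ satisfies
$$E(v)^q\le E_q(v)^q\le NL^q+9Nq\xi/\alpha=2NL^q.$$

Finally, $0\le\Phi'\le1$ gives $\psi_0\le(u-f)_+$. The bounds $\Phi(r)\ge r-m$ and $\Phi(0)\le K^{-1}\log2\le m$ give $\psi_0\ge u-f-2m$ on $A$. ∎

### 3.3 Convergence of Minimizers

*Proof of Theorem 2.* Normalize $M=1$. By (4), (A2) and (A3), $E(u)\le3$. Together with (A1) and (A2), this bounds $|u-U\circ\iota|$ by a constant. We may therefore assume that $t$ is small in terms of $p$ and the diameter bound.

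By (A3), $\varepsilon\le t^6$ and $\ell\le Ct^9$. By (A1), $d_X(\iota x,\iota y)\le2t^4$ for every edge $xy$. Write $|xa|=d_X(\iota x,a)$ and define
$$F(a)=\max\{u(x):|xa|\le t+t^4\},\qquad a\in X.$$

*Step 1.* We claim that there is a constant $C_0$ with
$$
\Delta^-F\le(1+C_0t^3)\,\Delta^+F+C_0t^5\quad\text{on }I. \tag{9}
$$
Fix $a\in I$ and a vertex $z$ with $|za|\le t^4$. Put
$$b=F(a)-u(z),\qquad P=b+\Delta^+F(a).$$
Since $F\ge u(z)$ on $B(a,t)$, we have $\Delta^-F(a)\le b$. Since $X$ is geodesic, $u(x)\le u(z)+P$ whenever $|xa|\le2t$.

Let $A=\{x:|xa|\le2t-2t^4\}$. By (A2), $A$ contains no labeled vertex. An end $x$ of an edge leaving $A$ satisfies $2t-4t^4\le|xa|\le2t$, so $d(x,z)\ge2t-9t^4$ by (A1). Set
$$L=\max\Big(t^4,\frac P{2t-9t^4}\Big).$$
Theorem 1 provides $f$ with
$$E(f)\le L,\qquad 0\le f-u(z)-Ld(z,\cdot)\le2L\ell.$$
Then $u\le f$ at both ends of every edge leaving $A$.

Let $x$ attain the maximum defining $F(a)$. Then $x,z\in A$ and $d(x,z)\le t+5t^4$. If $L>E(u)$, then $b\le Ld(x,z)$. Otherwise Lemma 4 gives
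$$b=u(x)-u(z)\le v(x)-v(z)+2m+2L\ell\le(2N)^{1/q}Ld(x,z)+2m+6\ell.$$
By (A3) and $L\ge t^4$, we have $(2N)^{1/q}\le e^{2t^3}$ and $m\le Ct^6\log(1/t)\le Ct^5$. In both cases
$$b\le\tfrac12(1+Ct^3)P+Ct^5.$$
Substituting $P=b+\Delta^+F(a)$ proves (9).

*Step 2.* Take $W$ from Lemma 1. After adding one constant to $g$, $u$, $U$ and $W$, we have $0\le W\le C_1$. Let
$$\phi(r)=r-(C_0+2)\,t\,r^2,\qquad\widetilde W=\phi\circ W.$$
For small $t$, the function $\phi$ is increasing on $[0,2C_1]$. Also $|\widetilde W-U|\le Ct$.

At $a\in I$, write $r=W(a)$ and $h=\Delta^-W(a)\ge t^2$. Then
$$\Delta^-\widetilde W(a)=\phi(r)-\phi(r-h),\qquad\Delta^+\widetilde W(a)\le\phi(r+h)-\phi(r)\le h.$$
Consequently
$$
\Delta^-\widetilde W(a)-\Delta^+\widetilde W(a)\ge(2C_0+4)\,th^2. \tag{10}
$$

Choose $a\in X$ at which $F-\widetilde W$ is within $t^5$ of its supremum. At this point,
$$\Delta^+F\le\Delta^+\widetilde W+t^5,\qquad\Delta^-F\ge\Delta^-\widetilde W-t^5.$$
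If $a\in I$, then (9), (10) and $h\ge t^2$ give
$$(2C_0+4)\,th^2\le C_0t^3h+(C_0+3)t^5\le(2C_0+3)\,th^2,$$
a contradiction.

So $a\notin I$, and some $y\in S$ has $|ya|\le5t$. By (A1), (A2) and $E(u)\le3$,
$$F(a)\le g(y)+Ct\le\widetilde W(a)+Ct.$$
Hence $F\le U+Ct$ on $X$. Since $u\le F\circ\iota$, this is the upper bound. Changing signs gives the lower bound. ∎

*Proof of Theorem 3.* For fixed $r>0$, compactness of $X$ keeps $J_n(r)$ bounded. Since $\varepsilon_n\to0$, it follows that $\ell_n\to0$. By Lemma 3 and compactness, any two points of $X$ have a midpoint. This proves part 1.

For part 2, the liminf inequality follows from (3). If $u$ is $L$-Lipschitz on $X$, the functions
$$f_n(x)=\min_y\big(u(\iota_ny)+Ld_n(x,y)\big)$$
are $L$-Lipschitz for $d_n$ and converge to $u$. Theorem 1 turns them into a recovery sequence. If $E(u_n)\le L$, the $L$-Lipschitz functions $a\mapsto\min_x(u_n(x)+Ld_X(\iota_nx,a))$ agree with $u_n$ up to $o(1)$. Compactness now follows from the Arzelà–Ascoli theorem.

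For part 3, (A1)–(A3) hold with a fixed $M$ and with $t=t_n\to0$ sufficiently slowly. Apply Theorem 2.

Finally, suppose that $|S_n|=|\mathcal O|<\infty$. For large $n$, distinct labeled vertices are at distance at least some $c>0$. By (2) and truncation, for distinct $x,y\in S_n$ there is $u_{xy}:V_n\to[0,1]$ with $u_{xy}(x)=1$, $u_{xy}(y)=0$ and $E(u_{xy})\le1/c$. The product $\chi_x=\prod_{y\in S_n\setminus\{x\}}u_{xy}$ has $E(\chi_x)\le|\mathcal O|/c$. So $\sum_{x\in S_n}g_n(x)\chi_x$ is an extension with bounded $E$. ∎

*Proof of Corollary 1.* Put $\tau=2\ell+2\varepsilon\le Ct^9$. If $d(x,y)>t^4$, let $j$ be the least integer with $2^{-j}d(x,y)\le t^4/2$. Bisecting $j$ times by Lemma 3 gives a chain from $x$ to $y$ with $2^j$ steps, each of length at most $2^{-j}d(x,y)+2\tau\le t^4$. Thus
$$d\le d_X\le(1+8\tau/t^4)\,d\quad\text{on }V.$$
For small $t$ this gives (A1) and $\operatorname{diam}X\le3$. Conditions (A2) and (A3) hold with $\mathcal O=S$, and Theorem 2 applies. ∎

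## 4 Theoretical Analysis for Domains and Manifolds

We return to the setting of [15] and allow a nonuniform density. Let $\mathcal M$ be a compact connected $k$-dimensional $C^2$ submanifold of a Euclidean space, with $C^2$ boundary, possibly empty. Closures of bounded $C^2$ domains are included. Let $\rho$ be a positive Lipschitz probability density on $\mathcal M$. Write $d_\rho$ for the length metric with element $\rho^{-1/p}|dx|$.

Let $V\subset\mathcal M$. Suppose that a map $T:\mathcal M\to V$ transports $\rho$ to the uniform measure on $V$, with $|Tx-x|\le\delta$ for all $x$. Let $\eta:[0,\infty)\to[0,\infty)$ be nonincreasing, positive near $0$, and supported in $[0,1]$. For a bandwidth $s$, set
$$
w_{xy}=\frac{\eta(|x-y|/s)}{N\sigma_\eta^p\,s^{k+p}},\qquad\sigma_\eta^p=\int_{\mathbb R^k}\eta(|h|)\,|h_1|^p\,dh.
$$

**Theorem 4.** *Let $g$ be Lipschitz on $\mathcal M$. Let $S\subset V$ be within Hausdorff distance $s$ of a nonempty closed set $\mathcal O$, and let $U$ be the AMLE of $g|_{\mathcal O}$ for $d_\rho$. If $s$ and $\delta/s$ are sufficiently small, the solution of (1) satisfies*
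$$
\max_V|u-U|\le C\operatorname{Lip}(g)\Big[s^{1/9}+\Big(\frac\delta s\Big)^{1/3}+\Big(\frac{\log N}q\Big)^{1/3}+\Big(sq+s\log\frac1\alpha\Big)^{1/6}\Big].
$$
*The constant and the smallness requirement depend only on $\mathcal M,\rho,\eta,p$.*

For i.i.d. samples of a domain or a smooth closed manifold with $k\ge3$, one may take $\delta=C(\log N/N)^{1/k}$ with high probability [16, 17]. Choose $s=\delta^{3/4}$, $q=s^{-1/3}(\log N)^{2/3}$ and $\alpha\ge e^{-q}$. The error is then $O(\delta^{1/12}(\log N)^{1/9})$. The exponent is smaller than the $1/9$ proved for Lipschitz learning in [6], and we do not claim that it is optimal.

The Aronsson equation for $d_\rho$ is
$$\Delta_\infty U+\tfrac1p|\nabla U|^2\langle\nabla\log\rho,\nabla U\rangle=0.$$
So the limit depends on the distribution of the unlabeled data. Lipschitz learning needs a reweighted graph to achieve this [8].

**Lemma 5.** *If $\theta=s^{1/3}+\delta/s$ is small, then the graph is connected, $\varepsilon\le Cs$, and*
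$$|d-d_\rho|\le C\theta\,d_\rho+Cs^{2/3}\quad\text{on }V\times V.$$

*Proof.* Put $R=s^{1/3}$ and $r=s^{2/3}$, so that $s/r=r/R=R$. We use three facts.

- Each $a\in\mathcal M$ has a $C^2$ chart into a closed half-space $H$ that sends $a$ to $0\in H$ and has isometric differential at $a$, with bounds uniform in $a$. At distance $O(R)$ from $a$, the chart distorts distances and volumes by a factor $1+O(R)$, and $d_\rho(x,y)=(1+O(R))\rho(a)^{-1/p}|x-y|$.
- The set $\mathcal M$ has positive reach. So the nearest point projection $\Pi$ is $(1+Cr)$-Lipschitz on its $3r$-neighborhood [13, Theorem 4.8].
- Replacing $\eta(|h|)$ by $\eta((|h|\pm C\theta)_+)$ changes $\sigma_\eta$ by $O(\theta)$, as one sees in polar coordinates.

*Upper bound.* Let $E(u)\le1$ and $\tilde u=u\circ T$. Since $\eta$ is monotone, for every $x\in\mathcal M$,
$$
\int_{\mathcal M}\eta\Big(\frac{|x-y|+2\delta}s\Big)|\tilde u(y)-\tilde u(x)|^p\rho(y)\,dy\le\sigma_\eta^p\,s^{k+p}. \tag{11}
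$$
So the mean of $|\tilde u-\tilde u(x)|$ over $\mathcal M\cap B(x,cs)$ is at most $Cs$, for some $c>0$. Comparing overlapping balls and chaining gives
$$
|\tilde u(x)-\tilde u(y)|\le C(|x-y|+s). \tag{12}
$$
Every vertex equals $Tx$ for some $x$ within $\delta$ of it. Hence $d$ is finite, the graph is connected, and $\varepsilon\le Cs$.

Let $v$ be $\tilde u$ written in the chart at $a$. Whenever $B(z,s)\subset H\cap B(0,3R)$, (11) gives
$$\rho(a)\int\eta(|h|+C\theta)\,|v(z+sh)-v(z)|^p\,dh\le(1+C\theta)\,\sigma_\eta^p\,s^p.$$
Let $v_r$ be a mollification of $v$ at scale $r$. By Jensen's inequality, $v_r$ satisfies the same bound on the convex set
$$H'=\{z:|z|\le R,\ B(z,2r)\subset H\}.$$
By (12), $|v_r-v|\le Cr$ and $|\nabla^2v_r|\le C/r$ within distance $s$ of $H'$. Taylor's formula now yields
$$|\nabla v_r|\le(1+C\theta)\rho(a)^{-1/p}\quad\text{on }H'.$$
Every point of $H\cap B(0,R/2)$ is within $2r$ of $H'$. Therefore
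$$|\tilde u(a)-\tilde u(b)|\le(1+C\theta)\,d_\rho(a,b)+Cr\quad\text{if }d_\rho(a,b)\le cR.$$
For general $a$ and $b$, divide a geodesic into at most $1+Cd_\rho(a,b)/R$ such pieces. This gives $d\le(1+C\theta)d_\rho+Cr$.

*Lower bound.* Fix $y_0\in V$. Let $f$ be the ambient mollification of $d_\rho(\Pi(\cdot),y_0)$ at scale $r$. For $x\in V$ we have
$$|f(x)-d_\rho(x,y_0)|\le Cr,\qquad|\nabla f(x)|\le(1+C\theta)\rho(x)^{-1/p},$$
and $|\nabla^2f|\le C/r$ on $B(x,2r)$. Write $G_x(f)^p$ as an integral by means of $T$, and project onto the tangent plane at $x$. The projection moves the relevant points by $O(s^2)$ and has Jacobian $1+O(s)$. Hence
$$G_x(f)^p\le(1+Cs)\frac{\rho(x)}{\sigma_\eta^p}\int_{\mathbb R^k}\eta\big((|h|-\theta)_+\big)\big(|\nabla f(x)\cdot h|+C\theta\big)^p\,dh\le1+C\theta.$$
By (2), $d(x,y_0)\ge(1-C\theta)\,d_\rho(x,y_0)-Cr$. ∎

*Proof of Theorem 4.* Let $t$ be a large constant times the bracket. If $t>1$, the claim follows because $u$ and $U$ take values in the range of $g$.

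Otherwise, Lemma 5 and the bound on $T$ give (A1) and (A3). The map $T$ also shows that each vertex has at most $CNs^k$ neighbors. So $E(g|_V)\le C\operatorname{Lip}(g)$, and (A2) holds with $M=C\operatorname{Lip}(g)$. Apply Theorem 2. ∎

*Remark 2.* The smoothing in the lower bound is needed. For $p=2$, the non-local gradient of $|x|$ at an interior tip is asymptotically $\sqrt k$ times that of a linear function of slope one. For the same reason, the recovery sequence $u\circ T_n$ used in [15] must be smoothed when $k\ge2$. Lemma 5 and Theorem 3 provide a replacement. Finitely many labels can then be restored by adding $o(1)$ multiples of the functions $\chi_x$.

## 5 Theoretical Analysis for Sparse Graphs

Let $k\ge2$, and let $\mathcal P$ be a Poisson process of intensity $\lambda$ in $\mathbb R^k$. Join points at distance at most $1$ by edges of unit weight. Fix $\lambda$ above the percolation threshold, so that there is almost surely a unique infinite component $\mathcal C$ [20, Theorem 9.19].

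Let $V_R$ be the giant component of the graph on $\mathcal P\cap[0,R]^k$, that is, the component of largest Euclidean diameter. Let $d_R$ be its Davies metric.

**Theorem 5.** *There is $\mu=\mu(k,\lambda,p)\in(0,\infty)$ such that, in probability as $R\to\infty$,*
$$
\frac1R\max_{x,y\in V_R}\big|d_R(x,y)-\mu|x-y|\big|\to0. \tag{13}
$$
*Let $g$ be given on a nonempty finite set $\mathcal O\subset[0,1]^k$, and let $U$ be its AMLE on the Euclidean cube. Place each label $g(o)$ at the vertex of $V_R$ nearest to $Ro$. If $\log R\ll q_R\ll R$ and $\log(1/\alpha_R)\ll R$, the solutions of (1) satisfy*
$$\max_{x\in V_R}|u_R(x)-U(x/R)|\to0\quad\text{in probability}.$$

Shape theorems for the graph distance are proved in [25, 12]. The Davies metric is not a path metric, so we cannot pass to finite volume by following paths. Lemma 3 is used for that step.

*Proof.* Let $\tilde a$ denote the point of $\mathcal C$ nearest to $a\in\mathbb R^k$. Define $d_\infty$ on $\mathcal C$ as in (2). It is measurable, being the decreasing limit of the problems in which only finitely many constraints $G_x\le1$ are kept. Let $D_\infty$ and $D_R$ be the graph distances on $\mathcal C$ and $V_R$. Then $d_\infty\le D_\infty$ and $d_R\le D_R$. We use the standard facts in Proposition 1 of the appendix. All $o(R)$ terms are understood in probability.

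*Step 1: infinite volume.* The array $d_\infty(\widetilde{ie_1},\widetilde{je_1})$ is subadditive, stationary, ergodic and integrable. By Kingman's theorem, $d_\infty(\tilde0,\widetilde{ne_1})/n$ tends almost surely to a constant $\mu<\infty$. The law of $\mathcal P$ is invariant under isometries, and $\sup_{0\le\tau\le1}D_\infty(\tilde0,\widetilde{\tau e_1})$ is almost surely finite. Hence, for fixed $a$ and $b$,
$$
d_\infty(\widetilde{Ra},\widetilde{Rb})=\mu R|a-b|+o(R). \tag{14}
$$

*Step 2: $\mu>0$.* Give the edge $xy$ the length $\max(\deg x,\deg y)^{-1/p}$. Distance functions of the resulting path metric satisfy $G_x\le1$ everywhere. So this path metric is at most $d_\infty$.

Call a unit lattice cube *crowded* if the concentric cube of side $5$ contains more than $H$ points. Its probability $\pi_H$ tends to $0$ as $H\to\infty$. From a given cube there are at most $3^{kj}$ self-avoiding paths of $j$ touching cubes. Any $j/2$ cubes include at least $j/(2\cdot5^k)$ whose enlargements are disjoint. So the probability that some such path has at least $j/2$ crowded cubes is at most
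$$3^{kj}\,2^j\,\pi_H^{\,j/(2\cdot5^k)}.$$
This is at most $e^{-j}$ for large $H$.

Take a union bound over starting cubes within distance $j$ of the origin, with $j$ a small multiple of $n$. With probability tending to one, every path from $\tilde0$ to $\widetilde{ne_1}$ visits at least $j/2$ cubes that are not crowded. Every edge at a vertex in such a cube has length at least $H^{-1/p}$. Thus $\mu>0$.

*Step 3: lower bound in the cube.* With probability tending to one, $V_R$ is a subgraph of $\mathcal C$, and then $d_R\ge d_\infty$. Apply (14) on a finite net in $(0,1)^k$. The bound $d_R(x,y)\le C|x-y|+R^{2/3}$ from Proposition 1 lets us refine the net. We obtain
$$
d_R(x,y)\ge\mu|x-y|-o(R)\quad\text{uniformly on }V_R. \tag{15}
$$

*Step 4: upper bound in the cube.* Fix distinct $a,b\in(0,1)^k$ with
$$|a-b|\le\frac\mu{2C}\operatorname{dist}(a,\partial[0,1]^k).$$
Put $x=\widetilde{Ra}$, $y=\widetilde{Rb}$ and $h=d_R(x,y)\le CR|a-b|+o(R)$. Take $v_x$ from Lemma 3 on $V_R$. Here $\varepsilon\le1$, so $\ell=O(\log R)$ in probability.

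By (15), the support of $v_x$ lies within Euclidean distance $h/\mu+o(R)$ of $x$. With probability tending to one, it is therefore at distance more than $1$ from the boundary. Every edge of $\mathcal C$ that meets the support is then an edge of $V_R$. So the extension of $v_x$ by zero is admissible for $d_\infty$, and
$$d_R(x,y)-2\ell\le v_x(x)-v_x(y)\le d_\infty(x,y)=\mu R|a-b|+o(R).$$
For general $a,b\in(0,1)^k$, subdivide the segment between them. A finite net, as in Step 3, completes the proof of (13).

*Step 5: minimizers.* Multiplying all weights by $(\mu R)^p$ does not change the solution of (1). After this rescaling, $\varepsilon\le1/(\mu R)$. By (13) and Proposition 1, the graphs converge in probability to $[0,1]^k$ through $\iota x=x/R$. Also $\log N=O(\log R)$ in probability. Apply Theorem 3 along almost surely convergent subsequences. ∎

Along the same subsequences, Theorem 3 shows that $RE$ Γ-converges to $\mu^{-1}\|\nabla u\|_\infty$. The Γ-convergence studied in [15] thus persists on the giant component at bounded mean degree, with a homogenized constant.

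## 6 Examples

Throughout this section $p=2$. A *lexicographic minimizer* is an extension of the labels for which the decreasing rearrangement of $(G_x(u))_{x\in V}$ is lexicographically least. It is the analogue of the solution used in Lipschitz learning [18], and corresponds to $q=\infty$.

**Theorem 6 (Sharpness of the window).** *Let $\alpha_n\in(0,1]$ be arbitrary.*

1. *There is a convergent sequence of grid graphs, with symmetric weights and $\varepsilon_n\log N_n\to0$, with the following property. If $\varepsilon_nq_n\not\to0$, then along a subsequence there are labels as in part 3 of Theorem 3 for which the solutions of (1) converge to a function other than the AMLE. On these graphs, lexicographic minimizers can also converge to a function other than the AMLE.*
2. *There is a convergent sequence of graphs, with nonsymmetric weights, three fixed labels and $\varepsilon_n\log N_n\to0$, for which the solutions of (1) converge to the AMLE if and only if $q_n/\log N_n\to\infty$.*

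### 6.1 An example in two dimensions

Let $h=1/n$, $V_n=[0,1]^2\cap h\mathbb Z^2$ and $b=(1,2)$. Give nearest neighbors the weight
$$w_{xy}=\frac{e^{b\cdot(x+y)}}{2h^2}.$$
Then $\varepsilon_n$ is comparable to $h$.

These graphs converge to the square with length element $e^{-b\cdot x}|dx|$. Indeed, smooth functions satisfy $G_x(f)\le e^{b\cdot x}|\nabla f(x)|+O(h)$, which gives the lower bound on $d_n$ after mollification. Conversely, functions with $E\le1$ are uniformly Lipschitz, and their centered difference gradients have norm at most $(1+O(h))e^{-b\cdot x}$. So every limit satisfies $|\nabla u|\le e^{-b\cdot x}$, which gives the upper bound.

The map $z\mapsto5^{-1/2}e^{-(1-2i)z}$ is a local isometry from this space to the Euclidean plane. A smooth AMLE from the boundary therefore solves Aronsson's equation [4], which here reads
$$\nabla u\cdot\nabla\big(e^{2b\cdot x}|\nabla u|^2\big)=0.$$
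In particular, $x_1-\beta x_2$ is not an AMLE from the boundary unless $\beta=1/2$.

Let $S_n$ consist of the vertices within distance $h$ of the boundary. Label them by the function
$$
u_n=x_1-\beta_nx_2,\qquad\beta_n=\frac{\sinh h+\sinh((q_n-1)h)}{\sinh2h+\sinh(2(q_n-1)h)}.
$$
For a linear function $\xi\cdot x$, the value $G_x$ at interior vertices is a constant times $e^{b\cdot x}$. The Euler–Lagrange equation of $E_q$ at an unlabeled vertex is
$$\sum_y\big(G_x^{q-2}+G_y^{q-2}\big)\,w_{xy}\,(u(y)-u(x))=0.$$
For $u=\xi\cdot x$ it reduces to
$$\sum_{i=1}^2\xi_i\big[\sinh(hb_i)+\sinh((q-1)hb_i)\big]=0.$$
So $u_n$ minimizes $E_{q_n}$.

The largest value of $G_x(u_n)$ occurs on the boundary or at $(1-h,1-h)$. At those vertices $G_x$ is determined by the labels. So $u_n$ also minimizes $E$, and it solves (1) for every $\alpha_n$.

If $q_nh\to\kappa\in(0,\infty]$ along a subsequence, then
$$u_n\to x_1-\frac{x_2}{2\cosh\kappa},$$
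which is not an AMLE.

Now label $S_n$ by $u=x_1$, and let $v\ne u$ be another extension. Let $x$ maximize $b\cdot x$ on $A=\{v\ne u\}$, and put $x'=x+he_2$. Neither $x'$ nor any of its neighbors other than $x$ belongs to $A$. The increment along $xx'$ is zero for $u$ and nonzero for $v$. Hence $G_{x'}(v)>G_{x'}(u)$.

Moreover, $G_{x'}(u)$ is the largest value of $G_y(u)$ over $y$ in $A$ or adjacent to $A$. At all other vertices $G_y(v)=G_y(u)$. So $x_1$ is the lexicographic minimizer for every $n$, and it is not an AMLE. This proves part 1. ∎

### 6.2 An example with repeated points

Take layers $V^0,\dots,V^{3n}$, with $V^j$ placed at $j/n$. Let $|V^j|=n$ for $1\le j\le n$ and $|V^j|=1$ otherwise. Put $w_{xy}=n^2/|V^{j+1}|$ for $x\in V^j$ and $y\in V^{j+1}$, and let all other weights vanish.

If $E(u)\le1$, each value on $V^j$ is within $1/n$ of the mean on $V^{j+1}$. Hence
$$|i-j|/n\le d(x,y)\le(|i-j|+4)/n\quad\text{for }x\in V^i,\ y\in V^j.$$
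So the graphs converge to $[0,3]$, with $\varepsilon_n\le5/n$ and $N_n$ comparable to $n^2$.

Place the labels $0,1,3$ at the positions $0,2,3$. By uniqueness, the minimizer of $E_q$ is constant on layers. Its slopes $a_j$ minimize $\sum_j|V^j||a_j|^q$. Put $\Lambda=n^{1/(q-1)}$. The slopes equal $1/(1+\Lambda)$ for $1\le j\le n$, equal $\Lambda/(1+\Lambda)$ for the other $j<2n$, and equal $2$ for $j\ge2n$.

Every extension has $E\ge2$, so this function solves (1) for every $\alpha$. The AMLE has slope $1/2$ on $[0,2]$. Convergence to it is therefore equivalent to $\Lambda\to1$. This proves part 2. ∎

### 6.3 An example on a tree

The order $\varepsilon\log N$ in Theorem 1 cannot be improved in general. Take the ball of radius $n$ in the $3$-regular tree, with unit weights. Then $\varepsilon\le1$ and $\log N$ is comparable to $n$.

A function that rises by $2^{-1/2}$ at each step of a path, and is constant on the branches leaving it, has $E\le1$. So $f=2^{-1/2}\cdot\text{depth}$ is $1$-Lipschitz for $d$.

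Let $E(v)\le1$. Averaging over the automorphisms that fix the root increases neither $E(v)$ nor $\max|v-f|$. The radial increments $a_j$ then satisfy $3a_1^2\le1$ and $a_j^2+2a_{j+1}^2\le1$. Summing gives $3\sum_ja_j^2\le n+1$, so $\sum_ja_j\le(n+1)/\sqrt3$. Therefore
$$2\max|v-f|\ge\frac n{\sqrt2}-\frac{n+1}{\sqrt3},$$
which is at least $c\,\varepsilon\log N$ for large $n$.

## 7 Conclusion and future work

With an $\ell^q$ regularizer chosen as in (6), the IL method computes the AMLE on every sequence of graphs whose Davies metrics converge to a compact space, provided the labels converge and have bounded energy. Consistency is thereby reduced to the optimal values of problems with two labels. The proof replaces the missing comparison principle with the soft submodularity inequality (7).

Several questions remain. Theorem 6 concerns general graphs, and does not decide whether the window can be widened for random clouds with radial kernels. We do not know the best exponents in Theorem 2. In the sparse regime, it would be useful to have a rate and to treat nonuniform densities and nearest-neighbor graphs.

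## 8 Appendix

### 8.1 Auxiliary Properties of the Giant Component

We keep the notation of Section 5 and use two known results.

- **(F1)** For fixed $\gamma\in(0,1/2]$, the graph in a cube of side $r$ has exactly one component of Euclidean diameter at least $\gamma r$, except with probability at most $Ce^{-cr}$. See [20, Proposition 10.13] and [12, Lemma 13].
- **(F2)** If points are added at $x$ and $y$, the probability that they are connected but at graph distance more than $C|x-y|$ is at most $Ce^{-c|x-y|}$. See [25] and [12, Theorem 10].

**Proposition 1.** *The variable $D_\infty(\tilde0,\tilde e_1)$ is integrable. Moreover, with probability tending to one:*

1. *$V_R\subset\mathcal C$, and $V_R$ contains $\mathcal C\cap[\sqrt R,R-\sqrt R]^k$.*
2. *Every point of $[0,R]^k$ is within $C\log^2R$ of $V_R$.*
3. *$D_R(x,y)\le C|x-y|+R^{2/3}$ for all $x,y\in V_R$.*

*Proof.* Let $Q_j=[-2^j,2^j]^k$. Let $j_0\ge1$ be the least index such that the conclusion of (F1) holds in $Q_j$, with $\gamma=1/4$ and $\gamma=1/8$, for all $j\ge j_0$. Then $\mathbb P(j_0>j)\le Ce^{-c2^j}$. The large components of these cubes are nested, so $\mathcal C$ meets $Q_{j_0}$. Hence $\tilde0$ and $\tilde e_1$ lie in $Q_{j_0+C}$, and both belong to the large component of $Q_{j_0+C+1}$. Their graph distance is at most the number of points in that cube. This number is integrable by the Cauchy–Schwarz inequality.

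Next, tile $[0,R]^k$ by cells of side $h\in[\log^2R,2\log^2R]$. Call a cube made of $5^k$ cells a block. By (F1), Poisson tail bounds and a union bound, the following hold with probability tending to one:

- each cell contains a component of diameter at least $h/2$, which we call its core;
- each block contains only one component of diameter at least $h/2$, and at most $Ch^k$ points;
- $V_R$ has diameter at least $R/2$.

Cores of adjacent cells are then connected within a block. Any vertex $x$ that has a path in $[0,R]^k$ leaving $B(x,h)$ is connected to a core within a block. This applies to all vertices of $V_R$, and to all points of $\mathcal C\cap[\sqrt R,R-\sqrt R]^k$. The latter set is nonempty with probability tending to one. Properties 1 and 2 follow, together with
$$
D_R(x,y)\le Ch^k(|x-y|+1). \tag{16}
$$

By (F2) and the Mecke formula, with probability tending to one, $D_\infty(x,y)\le C|x-y|$ for all $x,y\in V_R$ with $|x-y|\ge R^{1/4}$. Given any $x,y\in V_R$, use (16) to move them into $[\sqrt R,R-\sqrt R]^k$ at cost $O(h^k\sqrt R)$. If the new points are within $\sqrt R$ of each other, use (16) again.

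Otherwise, choose vertices of $V_R$ within $Ch$ of the segment between them, with consecutive distances between $R^{1/4}$ and $4R^{1/4}$. Consecutive vertices are joined in $\mathcal C$ by paths of at most $CR^{1/4}$ edges. These paths are too short to leave the cube. Adding their lengths proves property 3. ∎
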